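# The depth at which a spike is lost in wide random neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank signal in the input of a random neural network appears as a spike eigenvector of the conjugate kernel (CK), and it is known that at fixed depth every layer weakens it. We determine the depth at which it is lost. For $n$ samples and a normalized network of polynomial width $N\ge n\,\mathrm{polylog}(n)$, we prove that the CK undergoes a BBP transition in the depth $L$, and we compute the critical depth $L^*$, the outlier eigenvalues and the eigenvector alignments. The critical depth has order $\log(N/n)$ in the chaotic phase, $(N/n)^{1/3}$ at the edge of chaos, which includes ReLU, and $N/n$ in the ordered phase. The ordered phase therefore carries a spike farthest. For very wide networks at the edge of chaos and a two-class input, we also show that no estimator recovers the labels beyond $L^*$. The proofs rest on a spike theorem for matrix martingales.

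## 1 Introduction

The conjugate kernel of a feedforward network is the Gram matrix of the features that a layer assigns to $n$ samples. Its leading eigenvectors are the principal components of the representation, and they carry low-rank structure of the input, such as class labels.

Wang, Wu and Fan [WWF24] described these eigenvectors for random networks of fixed depth and width $N\asymp n$. A spike of the input passes through the layers by an explicit recursion. Its alignment with the input can only decrease, and it may be absorbed into the bulk in a BBP transition [BBP05]. They called this a curse of depth, and observed numerically that wider networks keep the signal for more layers.

To say how many more, one must let the depth grow with the width and follow the noise that accumulates over a diverging number of nonlinear layers. We address two questions.

- **Depth against width.** At infinite width the signal is attenuated but never erased. At finite width it competes with sampling noise from every layer.

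  *At which depth does a network of width $N$ lose a spike carried by $n$ samples?*

- **Choice of initialization.** Mean-field theory divides networks into an ordered and a chaotic phase, and recommends the boundary between them [PLR+16, SGGS17].

  *Which phase carries a spike farthest when the width is finite?*

### 1.1 Our Contributions

- **A BBP transition in depth.** We show that the squared alignment of a spike at depth $L$ is asymptotically $(1-t_LJ)_+$. Here $t_L$ is an explicit measure of accumulated noise and $J$ is an integral against the input spectrum (Theorem 1). This gives three laws, with exact constants (Corollary 2).

  | Phase | Order of $L^*$ | Squared alignment |
  |---|---|---|
  | chaotic | $\log(N/n)$ | $(1-\rho^{2(L^*-L)})_+$, with $\rho\in(0,1)$ |
  | edge of chaos | $(N/n)^{1/3}$ | $(1-(L/L^*)^3)_+$ |
  | ordered | $N/n$ | $(1-L/L^*)_+$ |

- **Loss of the labels.** At the edge of chaos, for a two-class input and $N\ge n^C$, the same $L^*$ is the information-theoretic threshold for recovering the labels from the features (Theorem 4).

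- **Spectral analysis of covariance flows.** We characterize the outliers of additive and multiplicative matrix martingales under conditional moment assumptions (Theorem 9). No invariance or independence of entries is required.

### 1.2 Related Works

**Spectra of the CK at fixed depth.** The bulk spectrum at proportional width was found in [PW17, FW20], and the spikes in [WWF24]. Later work gives local laws [FMPW26] and spikes created by quadratic features [CWKM26]. For one hidden layer with $N\gg n$, the centered CK has a deformed semicircle law [WZ24].

**Signal propagation at large depth.** The phases were identified in [PLR+16, SGGS17], and the correlation map was interpreted as a branching process in [LT22]. At infinite width, [XPS20] found that the data-dependent part of the kernel predictor decays exponentially in the chaotic phase, decays like $1/L$ at the edge, and persists in the ordered phase. Our Lemma 7(c) is a version of this trichotomy.

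At finite width, [JN24] studies the angle between two inputs of a ReLU network. In [MP26], the condition $N\gg L^3$ governs when a ReLU network with known weights reproduces the infinite-width recovery thresholds for its input. That is the closest appearance of the cube root that we know. These works do not treat the spectrum of a growing sample.

**Free convolutions and outliers.** For deep linear networks, [LDNR26] obtains the free log-normal bulk law of [Bia97] in a sequential limit. For deformed Wigner and unitarily invariant models, outliers and overlaps are expressed through subordination in [CDFF11, Cap13, BBCF17]. The formulas in Theorem 9 are of that known form. What we prove is that they hold for martingales, in a joint limit, and for nonlinear networks of diverging depth.

## 2 Results for neural network models

### 2.1 Critical depth of a spike

Let $X_0=[x_1^0,\dots,x_n^0]\in\mathbb R^{d\times n}$ have unit columns. Fix a bias variance $b\in[0,1)$. Define $X_\ell=[x^\ell_1,\dots,x^\ell_n]\in\mathbb R^{N\times n}$ by

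$$h_\alpha^\ell=\sqrt{1-b}\,W_\ell x_\alpha^{\ell-1}+\sqrt b\,\mathsf b_\ell,\qquad x_\alpha^\ell=\frac{\sigma(h_\alpha^\ell)}{\|\sigma(h_\alpha^\ell)\|},\tag{2.1}$$

where $x_\alpha^\ell$ is a fixed unit vector if the denominator vanishes. This is a network with RMS normalization, and its CK is $K_\ell=X_\ell^\top X_\ell$. For ReLU with $b=0$, homogeneity shows that $K_\ell$ is also the cosine similarity matrix of the network without normalization.

Let $P=I-\mathbf 1\mathbf 1^\top/n$. The centered CK $K_\ell^\circ$ is $PK_\ell P$, viewed as an operator on $\mathbf 1^\perp$. Eigenvalues are listed in decreasing order, and $\gamma=n/N$.

**Assumption 1.** The entries of all $W_\ell$ and $\mathsf b_\ell$ are i.i.d. $\mathcal N(0,1)$. As $n\to\infty$, we have $n(\log n)^{C_0}\le N\le n^{C_1}$, where $C_0$ is a large absolute constant and $C_1$ is arbitrary.

**Assumption 2.** The input is deterministic and satisfies the following.

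(a) $\|K_0\|\le C$, $\ \max_{\alpha\ne\beta}|(K_0)_{\alpha\beta}|\to0$, and $\|P(K_0^{\odot2}-I)P\|\to0$.

(b) The empirical spectral law of $K_0^\circ$ converges to $\mu_0$. For a fixed $r$, the top $r$ eigenvalues converge to $\lambda_1>\dots>\lambda_r>\max\operatorname{supp}\mu_0$, and the next one converges to $\max\operatorname{supp}\mu_0$.

We write $v_1,\dots,v_r$ for the top unit eigenvectors of $K_0^\circ$. The condition on the entrywise square $K_0^{\odot 2}$ excludes spikes created by quadratic features of the input.

The correlation map is $\kappa(c)=\mathbb E[\sigma(\xi)\sigma(\xi')]$, where $\xi,\xi'$ are standard Gaussians with correlation $b+(1-b)c$.

**Assumption 3.** The activation $\sigma$ is Lipschitz and not affine. Outside a finite set it is $C^2$ with bounded second derivative. Moreover $\mathbb E\sigma(\xi)^2=1$ and $\kappa'(0)>0$.

The last condition holds if $b>0$ or $\mathbb E\sigma'(\xi)\ne0$. Set

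$$\chi=\kappa'(1)=(1-b)\,\mathbb E\sigma'(\xi)^2.$$

The network is *chaotic* if $\chi>1$, at the *edge of chaos* if $\chi=1$, and *ordered* if $\chi<1$. The non-affine centered activations of [WWF24], with $b=0$, are chaotic. ReLU with $b=0$ is at the edge. For $\sigma\propto\tanh$, all three cases occur as $b$ varies.

Let $\kappa_\ell$ be the $\ell$-fold iterate of $\kappa$, and define

$$c_\ell=\kappa_\ell(0),\qquad\varepsilon_\ell=1-c_\ell,\qquad\tilde\varepsilon_\ell=(1-b)\varepsilon_{\ell-1},\qquad s_\ell=\kappa_\ell'(0)/\varepsilon_\ell .$$

With $\xi,w$ independent standard Gaussians, define also

$$\omega_\ell=\varepsilon_\ell^{-2}\,\mathbb E\Big[\operatorname{Var}\big(\sigma(\sqrt{1-\tilde\varepsilon_\ell}\,\xi+\sqrt{\tilde\varepsilon_\ell}\,w)\,\big|\,\xi\big)^2\Big],\qquad t_L=\frac nN\sum_{\ell=1}^L\frac{\omega_\ell}{s_\ell^2}.\tag{2.2}$$

The number $s_\ell$ is the relative size of the signal at infinite width, and $\gamma\omega_\ell$ is the noise variance added by layer $\ell$. Thus $t_L$ is the accumulated noise in units of the signal.

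By Lemma 7, $\omega_\ell\to\omega_\infty\ge1$, and there is a constant $s>0$ such that

$$s_\ell\sim s\rho^\ell\quad(\chi>1),\qquad s_\ell\sim s/\ell\quad(\chi=1),\qquad s_\ell\to s\quad(\chi<1),\tag{2.3}$$

where $\rho=\kappa'(\lim c_\ell)$. For $\chi\le1$ we have $\omega_\infty=\mathbb E\sigma'(\xi)^4/(\mathbb E\sigma'(\xi)^2)^2$, which equals $2$ for ReLU.

Write $s_\infty=\lim s_\ell$ and, for $x$ in the input spectrum, $\tilde x=1+s_\infty(x-1)$. Define

$$J_i=\int\frac{\tilde\lambda_i\,\tilde x}{(\lambda_i-x)^2}\,d\mu_0(x),\qquad H_L=I+\frac1{s_L}\Big(\frac{(n-1)K_L^\circ}{\operatorname{Tr}K_L^\circ}-I\Big).$$

The matrix $H_L$ has the same eigenvectors as $K_L^\circ$, in the same order. We denote its eigenvalues by $\hat\lambda_j$ and its unit eigenvectors by $\hat v_j$. Finally, for $t\ge0$ put

$$z_t(\lambda)=\begin{cases}\displaystyle\lambda+t\int\frac{d\mu_0(x)}{\lambda-x},&\chi\ge1,\\[3mm]\displaystyle1+\frac1{s_\infty}\Big[\tilde\lambda\exp\Big(ts_\infty\int\frac{\tilde x\,d\mu_0(x)}{\lambda-x}\Big)-1\Big],&\chi<1.\end{cases}$$

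**Theorem 1.** Suppose Assumptions 1–3 hold, and let $L=L_n$ satisfy $t_L\to t\in[0,\infty)$. Let $\mathcal I=\{i\le r:tJ_i<1\}$. The following hold in probability.

(a) The empirical spectral law of $H_L$ converges to a compactly supported law $\mu_t$. For each $i\in\mathcal I$,
$$\hat\lambda_i\to z_t(\lambda_i)>\max\operatorname{supp}\mu_t,$$
while $\hat\lambda_{|\mathcal I|+1}\to\max\operatorname{supp}\mu_t$.

(b) For each $i\in\mathcal I$ and any deterministic unit vector $u$,
$$|\hat v_i^\top u|^2-(1-tJ_i)\,|v_i^\top u|^2\to0.$$

(c) For each $i\le r$ outside $\mathcal I$, we have $\max_j|\hat v_j^\top v_i|^2\to0$.

Solving $t_LJ_i=1$ gives the critical depth.

**Corollary 2.** Suppose Assumptions 1–3 hold, and fix $i\le r$. The error terms below tend to $0$ in probability.

(a) If $\chi>1$ and $L\le L^*+O(1)$, then
$$|\hat v_i^\top v_i|^2=\big(1-\rho^{2(L^*-L)}\big)_++o(1),\qquad L^*=\frac1{2\log(1/\rho)}\log\frac{s^2(1-\rho^2)N}{\omega_\infty J_i\,n}.$$

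(b) If $\chi=1$ and $L=O(L^*)$, then
$$|\hat v_i^\top v_i|^2=\big(1-(L/L^*)^3\big)_++o(1),\qquad L^*=\Big(\frac{3s^2N}{\omega_\infty J_i\,n}\Big)^{1/3}.$$

(c) If $\chi<1$ and $L=O(L^*)$, then
$$|\hat v_i^\top v_i|^2=\big(1-L/L^*\big)_++o(1),\qquad L^*=\frac{s^2N}{\omega_\infty J_i\,n}.$$

The results apply to the Gaussian mixtures considered in [WWF24].

**Corollary 3.** Let $X_0$ be obtained by normalizing the columns of $\sum_{i=1}^r\theta_ia_iy_i^\top+G$. Here $G$ has i.i.d. $\mathcal N(0,1/d)$ entries, $n/d\to\gamma_0\in(0,\infty)$, and $\theta_1>\dots>\theta_r>\gamma_0^{1/4}$. The families $(a_i)$ and $(y_i)$ are orthonormal, with $y_i\perp\mathbf 1$ and $\|y_i\|_\infty\le C/\sqrt n$.

Under Assumptions 1 and 3, Theorem 1 and Corollary 2 hold with $\mu_0$ the Marchenko–Pastur law of ratio $\gamma_0$ and $\lambda_i=(1+\theta_i^2)(\gamma_0+\theta_i^2)/\theta_i^2$. For $i\in\mathcal I$,

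$$|\hat v_i^\top y_i|^2\to(1-tJ_i)\,\frac{\theta_i^4-\gamma_0}{\theta_i^2(\theta_i^2+\gamma_0)}.$$

If $\chi\ge1$, then $J_i=\theta_i^4/\big((\theta_i^4-\gamma_0)(\theta_i^2+\gamma_0)^2\big)$.

**Scope.** In the ordered phase, $K_L^\circ$ is exponentially small in $L$. Its eigenvectors remain informative, but reading them requires high precision, so our results do not contradict the known difficulty of training in this phase. Theorem 1 covers outliers above the bulk and depths with $t_L$ bounded. Arbitrarily large depths are treated only in the next result.

### 2.2 Labels beyond the critical depth

Let $y$ be uniform on $\{\pm1\}^n$ and independent of the weights. Fix $\theta>0$, and let the input have Gram matrix

$$K_0=I+\frac\theta n\,(yy^\top-I).$$

Here $\mu_0=\delta_1$ and $\lambda_1=1+\theta$. At the edge of chaos, $J_1=\theta^{-2}$.

**Theorem 4.** Suppose Assumptions 1 and 3 hold with $\chi=1$, and $N\ge n^{C_2}$ for a large absolute constant $C_2$. Let $L^*=(3s^2\theta^2N/(\omega_\infty n))^{1/3}$, and fix $\eta\in(0,1)$.

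(a) If $L\le(1-\eta)L^*$, then $n^{-1}|\hat v_1^\top y|^2=1-(L/L^*)^3+o(1)$ in probability.

(b) If $L\ge(1+\eta)L^*$, then every unit vector $\hat y$ that is a function of $X_L$ satisfies $n^{-1}\mathbb E|\hat y^\top y|^2\to0$.

The estimator sees the features but not the weights. On the same input, Corollary 2(c) shows that an ordered network still yields a positive overlap at a depth of order $N/n$.

## 3 Analysis of a spiked covariance flow

Theorem 1 follows from a result on random flows of symmetric matrices,

$$A_k=A_{k-1}+A_{k-1}^{\iota/2}\,Y_k\,A_{k-1}^{\iota/2},\qquad\iota\in\{0,1\}.\tag{3.1}$$

The flow is additive for $\iota=0$ and multiplicative for $\iota=1$. The $Y_k$ are small martingale differences with approximately isotropic covariance and total variance $t$. For an initial bulk law $\nu$, define

$$\Theta(\zeta)=\int\frac{x^\iota\,d\nu(x)}{\zeta-x},\qquad Z(\zeta)=\begin{cases}\zeta+t\Theta(\zeta),&\iota=0,\\ \zeta e^{t\Theta(\zeta)},&\iota=1,\end{cases}\qquad\varphi(\zeta)=1-t\int\frac{(\zeta x)^\iota\,d\nu(x)}{(\zeta-x)^2}.\tag{3.2}$$

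**Theorem 5 (informal).** A spike $\lambda$ of $A_0$ survives the flow if and only if $\varphi(\lambda)>0$. In that case it moves to $Z(\lambda)$, and the squared overlap of the old and new eigenvectors is $\varphi(\lambda)$.

For $\chi\ge1$, the matrix $H_L$ is approximately an additive flow started at $K_0^\circ$. For $\chi<1$, the rescaled CK follows a multiplicative flow after $\log^2n$ layers.

**Proof ideas.** To exclude spurious outliers we track a resolvent series truncated at order $\log^2 n$. Its terms are nonnegative, so truncation only lowers its drift, and a barrier moving along a characteristic cancels what remains. The last term of the series detects a single eigenvalue beyond the barrier. This combines the barrier method of [BSS12, CT18] with the method of characteristics, as in [vSW19].

The network raises a further difficulty. When $\chi\le1$ all features collapse onto one direction, so errors must be measured relative to $\varepsilon_\ell s_\ell$. For ReLU this has order $\ell^{-3}$. We use the fact that, after rescaling, the nonlinear part of a layer is bounded by the fraction of signal lost in that layer. The nonlinear errors then telescope. The noise is replaced by independent noise through a coupling whose error is computed from $\kappa$ alone, so kinks in $\sigma$ cause no loss.

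## Organization of the Appendices

- Appendix A fixes notation and analyzes the infinite-width kernel.
- Appendix B states the formal version of Theorem 5, and Appendix C proves it.
- Appendix D proves Theorem 1 and its corollaries.
- Appendix E proves Theorem 4.

## A Notations and background

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\operatorname{tr}=n^{-1}\operatorname{Tr}$. The functions $\sigma$, $\kappa$, $\kappa_\ell$, $f_\ell$ and $|\cdot|$ act on matrices entrywise. We often use the Schur test: $\|A\|$ is at most the largest absolute row or column sum of $A$.

### A.1 Stochastic domination

An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log n)^CY$ w.o.p., uniformly in all indices, with an absolute exponent $C$. We take $C_0$ so large that $(\log n)^C\gamma^{1/8}\to0$ for each of the finitely many exponents that occur.

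**Lemma 6.** (a) Let $(g_i,g_i')_{i\le N}$ be i.i.d. pairs of vectors in $\mathbb R^n$. Suppose $\|\mathbb Egg^\top\|\le 1$ and $\|\mathbb Eg'g'^\top\|\le1$, and that $\|g\|$ and $\|g'\|$ have sub-Gaussian norm at most $\sqrt n$. Then
$$\Big\|\frac1N\sum_ig_ig_i'^\top-\mathbb Egg'^\top\Big\|\prec\sqrt\gamma.$$

(b) Let $(Y_k)_{k\le n^C}$ be symmetric martingale differences of dimension at most $n$. Suppose $\|Y_k\|\prec r_k$ and $\mathbb E\|Y_k\|^2\le n^Cr_k^2$ for deterministic $r_k$. Then $\|\sum_{k\le\ell}Y_k\|\prec(\sum_{k\le\ell}r_k^2)^{1/2}$.

**Proof.** In (a), truncate to $\|g\|,\|g'\|\le\sqrt n\log n$. Each summand then has norm and matrix variance $O(n\log^2n)$. In (b), truncate to $\|Y_k\|\le r_k(\log n)^C$. By Cauchy–Schwarz and Markov's inequality, the resulting changes in the (conditional) means are negligible w.o.p. Apply the matrix Bernstein and Azuma inequalities [Tro12, Theorems 1.6 and 7.1]. ∎

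In each use of (b), the variables are averages of sub-exponential terms, so the second moment condition is immediate.

### A.2 The infinite-width kernel

Put $\rho_\ell=s_\ell/s_{\ell-1}=\kappa'(c_{\ell-1})\varepsilon_{\ell-1}/\varepsilon_\ell$.

**Lemma 7.** Suppose Assumption 3 holds.

(a) Both $\rho_\ell$ and $\varepsilon_\ell/\varepsilon_{\ell-1}$ lie in $[\kappa'(0),1]$, and $\varepsilon_\ell\le\chi^\ell$. Also $1\le\omega_\ell\le C$, and $\omega_\ell$ converges as stated in Section 2.1.

(b) There is $x_0\in(0,1)$ such that $\kappa_\ell'(x_0)\le C\kappa_\ell'(0)$ for all $\ell$.

(c) The asymptotics (2.3) hold.

**Proof.** By Mehler's formula, $\kappa$ is a power series with nonnegative coefficients summing to $1$. It is strictly convex on $[0,1]$, since $\sigma$ is not affine. Hence $c_\ell$ increases to the least fixed point $c_*\in[0,1]$, and $c_*=1$ exactly when $\chi\le1$.

(a) Convexity gives $\kappa'(c)(1-c)\le1-\kappa(c)\le\chi(1-c)$, which proves the first claims. The conditional variance in (2.2) has mean $\varepsilon_\ell$ and is at most $C\tilde\varepsilon_\ell$, so $1\le\omega_\ell\le C$. If $\chi>1$, then $\omega_\ell$ converges by continuity. If $\chi\le1$, the conditional variance divided by $\tilde\varepsilon_\ell$ converges boundedly and a.s. to $\sigma'(\xi)^2$.

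(b) Suppose $c_1>0$ and $0\le x\le c_1$. Then $c_k\le\kappa_k(x)\le c_{k+1}$, so

$$\frac{\kappa_\ell'(x)}{\kappa_\ell'(0)}=\prod_{k<\ell}\frac{\kappa'(\kappa_k(x))}{\kappa'(c_k)}\tag{A.1}$$

is nondecreasing in $\ell$. By telescoping it is at most $\chi/\kappa'(0)$. If $c_1=0$, then $\kappa_k(1/2)$ decays geometrically, and (A.1) is bounded at $x=1/2$.

(c) If $\chi>1$, then $c_\ell\to c_*$ geometrically. So $\rho_\ell\to\rho\in(0,1)$ geometrically, which gives $s_\ell\sim s\rho^\ell$.

If $\chi\le1$, then $c_1>0$, and we use the ratio limit argument for branching processes [AN72, Chapter I]. By monotone convergence in (A.1),

$$\frac{\varepsilon_\ell-\varepsilon_{\ell+1}}{\varepsilon_\ell s_\ell}=\int_0^{c_1}\frac{\kappa_\ell'(x)}{\kappa_\ell'(0)}\,dx$$

has a finite positive limit. For $\chi<1$ we have $\varepsilon_{\ell+1}/\varepsilon_\ell\to\chi$, so $s_\ell$ has a positive limit.

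For $\chi=1$, let $\xi,\xi'$ have correlation $1-(1-b)\varepsilon$. As $\varepsilon\to0$,

$$1-\kappa'(1-\varepsilon)=\tfrac{1-b}2\,\mathbb E(\sigma'(\xi)-\sigma'(\xi'))^2\sim C\varepsilon^a,\qquad C>0.$$

Here $a=1/2$ if $\sigma'$ has a jump and $a=1$ otherwise, because $\sigma'$ is a Lipschitz function plus finitely many steps. Integrating gives $\varepsilon_\ell-\varepsilon_{\ell+1}\sim C'\varepsilon_\ell^{1+a}$. Hence $\varepsilon_\ell^{-a}\sim aC'\ell$ and $(\varepsilon_\ell-\varepsilon_{\ell+1})/\varepsilon_\ell\sim1/(a\ell)$. ∎

Define matrices $B_\ell$, $\bar B_\ell$ and $\Delta_\ell$, all with zero diagonal, by

$$K_\ell=c_\ell\mathbf 1\mathbf 1^\top+\varepsilon_\ell(I+B_\ell),\qquad\kappa_\ell(K_0)=c_\ell\mathbf 1\mathbf 1^\top+\varepsilon_\ell(I+\bar B_\ell),\qquad\Delta_\ell=B_\ell-\bar B_\ell.$$

Let $f_\ell(x)=(\kappa(c_{\ell-1}+\varepsilon_{\ell-1}x)-c_\ell)/\varepsilon_\ell$, so that $\bar B_\ell=f_\ell(\bar B_{\ell-1})$. This power series has nonnegative coefficients, with $f_\ell(0)=0$, $f_\ell'(0)=\rho_\ell$ and $f_\ell(1)=1$. Therefore

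$$|f_\ell''(x)|\le C(1-\rho_\ell)\qquad\text{for }|x|\le1/2.\tag{A.2}$$

**Lemma 8.** Under Assumptions 2 and 3, uniformly in $\ell$,

$$|\bar B_\ell|\le Cs_\ell|K_0-I|\ \text{ entrywise},\qquad\|\bar B_\ell\|\le Cs_\ell,\qquad\big\|P\big(\bar B_\ell/s_\ell-(K_0-I)\big)P\big\|\to0.$$

**Proof.** Off the diagonal, $\bar B_\ell/s_\ell$ is obtained by applying $(\kappa_\ell(x)-c_\ell)/\kappa_\ell'(0)=x+\sum_{j\ge2}\pi_jx^j$ to the entries of $K_0$. Lemma 7(b) gives $0\le\pi_j\le Cx_0^{-j}$. Each row of $K_0^{\odot2}$ sums to at most $\|K_0\|^2$. So the quadratic term has bounded norm, and the higher terms have total norm $o(1)$. After projection, the quadratic term is $o(1)$ by Assumption 2(a). ∎

## B Results for the spiked covariance flow

Consider (3.1) for $k=1,\dots,\bar k$, in dimension $n-O(1)$. Write $\mathbb E_k$ for expectation given the past before step $k$.

**Assumption 4.** The $Y_k$ are symmetric with $\mathbb E_kY_k=0$. There are deterministic $\delta_k\le(\log n)^{-20}$ with $\sum_k\delta_k\to t$ such that, for all symmetric $F,F'$:

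(a) $\mathbb E_k\|Y_k\|^j\le(C\sqrt{\delta_k})^j$ for $1\le j\le n$.

(b) $\big|\mathbb E_k\operatorname{Tr}(FY_kF'Y_k)-\frac{\delta_k}n\operatorname{Tr}F\operatorname{Tr}F'\big|\le C\frac{\delta_k}n\|F\|_F\|F'\|_F$.

(c) $\mathbb E_k(\operatorname{Tr}FY_k)^2\le C\frac{\delta_k}n\|F\|_*^2$.

The matrix $A_0$ is deterministic with bounded norm. It satisfies Assumption 2(b) with bulk law $\nu$, spikes $\lambda_i$ and eigenvectors $v_i$. If $\iota=1$, then also $A_0\succeq0$, $I+Y_k\succeq0$, and $\nu$ is not concentrated at $0$.

**Theorem 9.** Suppose Assumption 4 holds. Let $\hat A$ be symmetric with $\|\hat A-A_{\bar k}\|\to0$ in probability. Then statements (a)–(c) of Theorem 1 hold for $\hat A$, with $Z$ in place of $z_t$, with $\varphi(\lambda_i)$ in place of $1-tJ_i$, and with $\mathcal I=\{i:\varphi(\lambda_i)>0\}$. Moreover, $\|\hat A\|\le C$ with probability tending to one, and $\operatorname{tr}\hat A-\operatorname{tr}A_0\to0$ in probability.

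## C Analysis of the flow

### C.1 A barrier for the largest eigenvalue

Let $p=\lceil\log^2n\rceil$, and define

$$\Phi(A,z)=\sum_{i=0}^pz^{-i-1}\operatorname{tr}A^{i+\iota}.$$

**Lemma 10.** Fix $\zeta,\vartheta>0$ with $\limsup\Phi(A_0,\zeta)<\vartheta$. Define $z_0=\zeta$ and $z_k=z_{k-1}+\vartheta\delta_kz_k^\iota$. Let $\tau\le\bar k$ be a stopping time with $A_k\succeq0$ for $k<\tau$. Then, with probability tending to one, $\Phi(A_k,z_k)\le\vartheta$ for all $k\le\tau$.

**Proof.** The $z_k$ stay in a compact subset of $(0,\infty)$. Suppose $A=A_{k-1}\succeq0$ and $\Phi(A,z_{k-1})\le\vartheta$. Write $z=z_k$, $Y=Y_k$, $\delta=\delta_k$ and $m_q=\operatorname{tr}A^q$. Then $\Phi(A,z)\le\vartheta$, so $m_q\le Cz^q$ for $q\le p+\iota$.

For such $q$, expand $\operatorname{tr}A_k^q$ in powers of $Y$. The part of degree $j$ has at most $q^j$ terms. By Hölder's inequality each term is at most $\|Y\|^jm_{q-j+\iota j}$ in absolute value, so this part is $O(z^q(Cp\|Y\|)^j)$.

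The part of degree one is $q\operatorname{tr}(A^{q-1+\iota}Y)$. It has conditional mean zero and, by Assumption 4(c), conditional variance $O(p^2z^{2q}\delta/n)$.

The part of degree two is

$$\sum_{i+j=q-2}(i+1)\operatorname{tr}(A^{i+\iota}YA^{j+\iota}Y).$$

For exponents $e\le e'$ with $e+e'\le q$, we have $\|A^e\|_F=(nm_{2e})^{1/2}\le C\sqrt n\,z^e$ and $\|A^{e'}\|_F\le nm_{e'}\le Cnz^{e'}$. By Assumption 4(b), each trace in the sum therefore has conditional mean $\delta m_{i+\iota}m_{j+\iota}+O(\delta n^{-1/2}z^q)$.

Now sum over $q$ with the weights in $\Phi$. Since all $m_q$ are nonnegative, we may enlarge the resulting double sum to all $i,j\le p$. This gives

$$\mathbb E_k\Phi(A_k,z)-\Phi(A,z)\le\delta z^\iota\,\Phi(A,z)\,|\partial_z\Phi(A,z)|+Cp^4\delta\,(n^{-1/2}+\sqrt\delta).$$

The conditional variance of $\Phi(A_k,z)$ is $O(p^4\delta/n+p^6\delta^2)$. By convexity in $z$,

$$\Phi(A,z)-\Phi(A,z_{k-1})\le-\vartheta\delta z^\iota\,|\partial_z\Phi(A,z)|,$$

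which cancels the main term above.

Stop the process $\Phi(A_k,z_k)$ at $\tau$ or when it first exceeds $\vartheta$. The stopped process is at most $\Phi(A_0,\zeta)+o(1)$ plus a martingale of variance $o(1)$. Doob's inequality completes the proof. ∎

If $A_k\succeq0$ and $\Phi(A_k,z_k)\le\vartheta$, the last term of $\Phi$ gives $\lambda_1(A_k)^{p+\iota}\le n\vartheta z_k^{p+1}$. Since $p\gg\log n$,

$$\lambda_1(A_k)\le z_k+o(1).\tag{C.1}$$

For $\iota=1$ this shows that $\max_k\|A_k\|\le C$ with probability tending to one.

For $\iota=0$, put $R_0=\sup_n\|A_0\|$ and $R=R_0+2t+2$, and stop when $\|A_k\|$ first exceeds $R$. We have $\mathbb P(\max_k\|Y_k\|>1)\le C\sum_k\delta_k^2\to0$. Outside this event, both flows $(R+1)I\pm A_k$ are positive semidefinite up to and including the stopping time. Apply Lemma 10, which does not use the spiked structure, to both with $\zeta=R+R_0+2$ and $\vartheta=2$. Then (C.1) gives $\|A_k\|\le R-1+o(1)$, so the norm never exceeds $R$.

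For $\iota=0$, Theorem 9 is unchanged by adding a multiple of $I$ to the flow. In both cases we may therefore assume that $0\preceq A_k\preceq CI$ for all $k$, with probability tending to one.

Next let $V$ be an isometry onto $\{v_1,\dots,v_{j-1}\}^\perp$. Then $V^\top A_kV$ is again a flow (3.1), driven by $O_k^\top Y_kO_k$. Here $O_k$ is the isometry in the polar decomposition of $A_{k-1}^{\iota/2}V$. It is determined by the past, so Assumption 4 is preserved.

Put $\lambda_{r+1}=\max\operatorname{supp}\nu$. For $\zeta>\lambda_j$ we have $\limsup\Phi(V^\top A_0V,\zeta)\le\Theta(\zeta)$. Apply (C.1) to the compressed flow and let $\vartheta\downarrow\Theta(\zeta)$, so that $\lim_nz_{\bar k}$ decreases to $Z(\zeta)$. By the min-max principle, in probability,

$$\lambda_j(A_{\bar k})\le\inf_{\zeta>\lambda_j}Z(\zeta)+o(1),\qquad j\le r+1.\tag{C.2}$$

### C.2 Spectral measures

Let $u$ be a deterministic unit vector. Passing to a subsequence, assume that the spectral measure of $A_0$ at $u$ converges to a law $\nu^u$. For a law $\mu$, write $\Theta_\mu(z)=\int x^\iota(z-x)^{-1}d\mu(x)$.

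**Lemma 11.** The empirical spectral law of $A_{\bar k}$ and its spectral measure at $u$ converge in probability to compactly supported laws $\mu$ and $\mu^u$. The mean of $\mu$ equals that of $\nu$. For large $|\zeta|$,

$$\Theta_\mu(Z(\zeta))=\Theta(\zeta),\qquad\Theta_{\mu^u}(Z(\zeta))=\Theta_{\nu^u}(\zeta).\tag{C.3}$$

**Proof.** Stop the flow when its norm exceeds $C$. Fix $q$, and expand $u^\top A_k^qu$ in $Y_k$ around $A=A_{k-1}$.

The linear part is $\operatorname{Tr}FY_k$ with $\|F\|_*\le C$. The quadratic part is a sum of terms $\operatorname{Tr}(FY_kA^{j+\iota}Y_k)$, where $F$ is the symmetric part of $A^{e+\iota/2}uu^\top A^{e'+\iota/2}$ and $e+e'+j=q-2$. By Assumption 4, the increment has conditional variance $o(\delta_k)$ and conditional mean

$$\delta_k\sum_{i+j=q-2}(i+1)\,(u^\top A^{i+\iota}u)\operatorname{tr}A^{j+\iota}+o(\delta_k).$$

The same holds with $\operatorname{tr}(\cdot)$ in place of $u^\top(\cdot)u$.

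The sum involves only powers below $q$. By Doob's inequality and induction on $q$, the moments converge, uniformly in the time $t'=\sum_{k'\le k}\delta_{k'}$, to the solution of the corresponding triangular system of differential equations. The limits are moments of laws on $[0,C]$.

Let $\Theta_{t'}$ and $\Theta_{t'}^u$ be the transforms of these laws. For $|z|>C$ the system reads

$$\partial_{t'}\Theta_{t'}=-z^\iota\,\Theta_{t'}\,\partial_z\Theta_{t'},\qquad\partial_{t'}\Theta^u_{t'}=-z^\iota\,\Theta_{t'}\,\partial_z\Theta^u_{t'}.$$

Both transforms are constant along the curve $\dot z=z^\iota\Theta_{t'}(z)$. This curve runs from $\zeta$ to $Z(\zeta)$ in time $t$. ∎

### C.3 Analysis of outliers

**Proof of Theorem 9.** The norm bound, (C.2) and Lemma 11 all pass from $A_{\bar k}$ to $\hat A$. This proves the last sentence of the theorem.

On $(\lambda_{r+1},\infty)$ we have $\varphi(\zeta)=\zeta^\iota Z'(\zeta)/Z(\zeta)^\iota$, and $\varphi$ is nondecreasing with limit $1$. So $\{\varphi>0\}$ is a ray $(\zeta_*,\infty)$. The function $Z$ maps it increasingly onto $(z_+,\infty)$, where $z_+=\inf_{\zeta>\lambda_{r+1}}Z(\zeta)$.

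*Atoms above the bulk.* Since $Z'>0$ on this ray, $Z$ maps a thin upper neighborhood of it into the upper half-plane $\mathbb C^+$. The identities (C.3) continue analytically to that neighborhood. By Stieltjes inversion, $\mu$ has no mass on $(z_+,\infty)$. On that interval $\mu^u$ consists of atoms at $Z(\lambda_i)$ for $i\in\mathcal I$. Comparing residues gives

$$\mu^u(\{Z(\lambda_i)\})=\varphi(\lambda_i)\lim|v_i^\top u|^2.\tag{C.4}$$

*The edge.* Let $\bar x=\max\operatorname{supp}\mu\le z_+$. Put $\psi(z)=z-t\Theta_\mu(z)$ if $\iota=0$, and $\psi(z)=ze^{-t\Theta_\mu(z)}$ if $\iota=1$. Near infinity, $\psi$ inverts $Z$ and $\Theta\circ\psi=\Theta_\mu$. Also $\psi'>0$ on $(\bar x,\infty)$. The same continuation argument shows that $\nu$ has no mass on the ray $\psi((\bar x,\infty))$. Hence $z=Z(\psi(z))\ge z_+$ for every $z>\bar x$, and so $\bar x=z_+$.

*Parts (a) and (b).* Taking $u=v_i$ in (C.4) produces an eigenvalue of $\hat A$ near each of the distinct points $Z(\lambda_i)$, $i\in\mathcal I$. By (C.2), eigenvalue number $|\mathcal I|+1$ is at most $z_++o(1)$. It is at least $z_+-o(1)$ because $z_+=\bar x$. So there is exactly one eigenvalue near each $Z(\lambda_i)$, which proves (a). Then (C.4) gives (b) along a further subsequence of every subsequence, and hence along the full sequence.

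*Part (c).* Take $u=v_i$ and $\lambda=\lambda_i$, so that $\Theta_{\nu^u}(\zeta)=\lambda^\iota/(\zeta-\lambda)$. By (C.3), $\psi=\lambda+\lambda^\iota/\Theta_{\mu^u}$. This function maps $\mathbb C^+$ to itself, so $Z(\psi(z))=z$ on all of $\mathbb C^+$.

Suppose $\mu^u$ has an atom of mass $m>0$ at $x$, with $x\ne0$ if $\iota=1$. As $z\to x$ vertically,

$$\psi(z)=\lambda+(1+o(1))\,\frac{\lambda^\iota(z-x)}{mx^\iota}.$$

Hence $Z(\lambda)=x$ and $Z'(\lambda)>0$, that is, $i\in\mathcal I$.

If $\iota=1$ and the atom is at $0$, then $m<1$ because $\mu^u$ has mean $\lambda$. In that case $\psi(z)\to-\lambda m/(1-m)<0$, where $Z$ is continuous and nonzero. This contradicts $Z(\psi(z))=z\to0$.

So for $i\notin\mathcal I$ the law $\mu^u$ has no atoms. By weak convergence, the largest atom of the spectral measure of $\hat A$ at $v_i$ tends to $0$. This proves (c). ∎

## D Proofs for propagation of spikes in deep networks

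### D.1 One layer

Given the earlier layers, the rows $z_1,\dots,z_N\in\mathbb R^n$ of $[h_1^\ell,\dots,h^\ell_n]$ are i.i.d. centered Gaussian vectors with covariance

$$(1-\tilde\varepsilon_\ell)\mathbf 1\mathbf 1^\top+\tilde\varepsilon_\ell(I+B_{\ell-1}).\tag{D.1}$$

The vectors $g_i=\sigma(z_i)$ have second moment

$$\Sigma_\ell=\kappa(K_{\ell-1})=c_\ell\mathbf 1\mathbf 1^\top+\varepsilon_\ell\big(I+f_\ell(B_{\ell-1})\big).$$

Let $\Gamma_\ell=N^{-1}\sum_ig_ig_i^\top-\Sigma_\ell$, let $E_\ell$ be its diagonal part, and put

$$M_\ell=\varepsilon_\ell^{-1}\big(\Gamma_\ell-\tfrac12(E_\ell\Sigma_\ell+\Sigma_\ell E_\ell)\big).$$

All three are martingale differences in $\ell$. Dropping the index $\ell$, the entries of $M$ are

$$M_{\alpha\beta}=\frac1N\sum_{i=1}^N\frac{(1-\Sigma_{\alpha\beta})(g_{i\alpha}^2+g_{i\beta}^2)-(g_{i\alpha}-g_{i\beta})^2}{2\varepsilon}.\tag{D.2}$$

**Lemma 12.** On the event $\max|B_{\ell-1}|\le1/2$, we have entrywise

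$$E_\ell\prec N^{-1/2},\qquad M_\ell\prec N^{-1/2},\qquad B_\ell=f_\ell(B_{\ell-1})+M_\ell+O_\prec(1/N).$$

**Proof.** Put $q_\alpha=1+E_{\alpha\alpha}$ and $d_{\alpha\beta}=(2N)^{-1}\sum_i(g_{i\alpha}-g_{i\beta})^2$. The conditional mean of $d_{\alpha\beta}$ is $1-\Sigma_{\alpha\beta}=O(\varepsilon)$. By (2.1),

$$1-(K_\ell)_{\alpha\beta}=\frac{d_{\alpha\beta}-\frac12(\sqrt{q_\alpha}-\sqrt{q_\beta})^2}{\sqrt{q_\alpha q_\beta}}.$$

Since $\sigma$ is Lipschitz, $g_{i\alpha}$ and $(g_{i\alpha}-g_{i\beta})/\sqrt\varepsilon$ have bounded sub-Gaussian norms. Bernstein's inequality gives the first two claims, and also

$$d_{\alpha\beta}-(1-\Sigma_{\alpha\beta})\prec\varepsilon N^{-1/2},\qquad q_\alpha-q_\beta\prec\sqrt{\varepsilon/N}.$$

Expanding the quotient to first order yields $1-(K_\ell)_{\alpha\beta}=1-\Sigma_{\alpha\beta}-\varepsilon M_{\alpha\beta}+O_\prec(\varepsilon/N)$. ∎

### D.2 Reduction to independent noise

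For independent $\xi\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,I_n)$, define the *reference row* of layer $\ell$ by

$$z^0=\sqrt{1-\tilde\varepsilon_\ell}\,\xi\mathbf 1+\sqrt{\tilde\varepsilon_\ell}\,w,\qquad g^0=\sigma(z^0),\qquad\tilde g=\frac{g^0-\mathbb E[g^0\mid\xi]}{\sqrt{\varepsilon_\ell}}.\tag{D.3}$$

Given $\xi$, the coordinates of $\tilde g$ are i.i.d., centered and uniformly sub-Gaussian. Moreover $\mathbb E\tilde g\tilde g^\top=I$ and $Pg^0=\sqrt{\varepsilon_\ell}\,P\tilde g$. For $\alpha\ne\beta$ we have $\mathbb E\tilde g_\alpha^2\tilde g_\beta^2=\omega_\ell$.

**Proposition 13.** Suppose Assumptions 1–3 hold, and

$$L\le C\gamma^{-1/3},\qquad t_L\le C,\qquad\min(s_\ell,t_\ell)\le C\gamma^{1/4}\ \text{ for all }\ell\le L.\tag{D.4}$$

Then $\max|\Delta_\ell|\prec s_\ell\sqrt{t_\ell/n}$ for $\ell\le L$. The network can be coupled with independent reference rows $\tilde g_{\ell,i}$ so that, in probability,

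$$\big\|P\big(B_L/s_L-(K_0-I)-S_L\big)P\big\|\to0,\qquad S_L=\sum_{\ell=1}^L\frac1{Ns_\ell}\sum_{i=1}^N(\tilde g_{\ell,i}\tilde g_{\ell,i}^\top-I).$$

**Proof.** Call layer $\ell$ *late* if $s_\ell\le C\gamma^{1/4}$, and *early* otherwise. The early layers form an initial segment, on which $t_\ell\le C\gamma^{1/4}$.

In each induction below, we multiply the variables of a layer by the indicator that the induction hypothesis holds at all earlier layers. This preserves the martingale property, and logarithmic factors do not accumulate.

*Step 1: entries.* Put $D_\ell=\Delta_\ell/s_\ell$. While $\max|B_k|\le1/2$ for $k<\ell$, Lemma 12 gives

$$D_\ell=\sum_{k\le\ell}\frac{M_k}{s_k}+R_\ell,$$

where, entrywise,

$$|R_\ell|\le C\sum_{k\le\ell}(s_{k-1}-s_k)\big(|K_0-I|+|D_{k-1}|\big)\odot|D_{k-1}|+\sum_{k\le\ell}O_\prec\Big(\frac1{Ns_k}\Big).\tag{D.5}$$

Here we used (A.2), Lemma 8, and the identity $(1-\rho_k)s_{k-1}^2/s_k=(s_{k-1}-s_k)/\rho_k$.

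By Lemma 6(b), the entries of the martingale are w.o.p. at most $\Lambda\sqrt{t_\ell/n}$, where $\Lambda$ is a power of $\log n$. By Cauchy–Schwarz, $\sum_{k\le\ell}(Ns_k)^{-1}\le\sqrt{\ell/N}\sqrt{t_\ell/n}$.

Assume $\max|D_k|\le2\Lambda\sqrt{t_k/n}$ for $k<\ell$. Then $\max|B_k|=o(1)$. Since $\sum_k(s_{k-1}-s_k)\le1$, (D.5) gives $\max|R_\ell|=o(\Lambda\sqrt{t_\ell/n})$. This closes the induction and proves the first claim.

Take Frobenius norms in (D.5), using $\|K_0-I\|_F\le C\sqrt n$. Splitting into early and late layers gives

$$\|R_\ell\|_F\prec\sum_{k\le\ell}(s_{k-1}-s_k)\sqrt{t_k}+\sqrt{\gamma L}\le C\gamma^{1/8}.$$

*Step 2: operator norm.* Let $\Pi=P$ if $c_1>0$, and $\Pi=I$ if $c_1=0$. In both cases $c_k\Pi\mathbf 1=0$. Hence, with $F_k=f_k(B_{k-1})$,

$$\Pi M_k\Pi=\Pi\big(\Gamma_k/\varepsilon_k-E_k-\tfrac12(E_kF_k+F_kE_k)\big)\Pi.$$

Lemma 6(b) gives $\|\sum_{k\le\ell}E_k/s_k\|\prec n^{-1/2}$. By Step 1, $\|F_k\|_F\prec s_k\sqrt n$, so $\sum_k\|E_kF_k\|/s_k\prec L\sqrt\gamma\le C\gamma^{1/6}$. With $\eta_0=\gamma^{1/8}+n^{-1/2}$, we obtain

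$$\Big\|\Pi D_\ell\Pi-\sum_{k\le\ell}\frac{\Pi\Gamma_k\Pi}{\varepsilon_ks_k}\Big\|\prec\eta_0.\tag{D.6}$$

Assume inductively that $\|\Pi\Delta_{k-1}\Pi\|\le1$. By Step 1 and Lemma 8, the rows of $B_{k-1}$ have Euclidean norm $O_\prec(s_k)$. The Schur test and (A.2) give $\|F_k-\rho_kB_{k-1}\|\prec1$, and so $\|\Pi\Sigma_k\Pi\|\prec\varepsilon_k$.

The variable $\|\Pi g\|$ has sub-Gaussian norm $O(\sqrt{n\varepsilon_k})$. For $\Pi=P$ this follows from $\|Pg\|^2=(2n)^{-1}\sum_{\alpha,\beta}(g_\alpha-g_\beta)^2$, and for $\Pi=I$ we have $\varepsilon_k=1$. Lemma 6(a) now gives

$$\|\Pi\Gamma_k\Pi\|\prec\varepsilon_k\sqrt\gamma.\tag{D.7}$$

By (D.6) and Lemma 6(b), $\|\Pi\Delta_\ell\Pi\|\prec s_\ell\sqrt{t_\ell}+\eta_0\le C\eta_0$. This closes the induction.

*Step 3: coupling.* Fix a late layer $\ell$; necessarily $\ell\ge2$. Write $\varepsilon,\tilde\varepsilon,f$ for the quantities of layer $\ell$, and $B,\bar B,\Delta$ for those of layer $\ell-1$.

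If $c_1>0$, then $1-\tilde\varepsilon\ge c_1$. Decompose $\Delta=P\Delta P+a\mathbf 1^\top+\mathbf 1a^\top$ with $\|a\|_\infty\le2\max|\Delta|$, and put

$$m=\sqrt{1-\tilde\varepsilon}\,\mathbf 1+\frac{\tilde\varepsilon\,a}{\sqrt{1-\tilde\varepsilon}},\qquad\Omega=I+\bar B+P\Delta P-\frac{\tilde\varepsilon\,aa^\top}{1-\tilde\varepsilon}.$$

If $c_1=0$, then $b=0$ and $\tilde\varepsilon=1$, and we put $a=m=0$ and $\Omega=I+B$. In both cases the covariance (D.1) equals $mm^\top+\tilde\varepsilon\Omega$.

By Steps 1 and 2, w.o.p. $\|\Omega-I\|$, $\sqrt n\|a\|_\infty$ and the row norms of $B$ are all at most $\eta=\eta_0(\log n)^C$. This event is determined by the past. On it, generate each row as

$$z=m\xi+\sqrt{\tilde\varepsilon}\,\Omega^{1/2}w,$$

with the same $(\xi,w)$ as in (D.3). Off this event, and in early layers, take the reference rows independent of the network. The reference rows are then independent across all layers.

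Let $U=a\mathbf 1^\top+\Omega^{1/2}-I$. Its rows and columns have norm $O(\eta)$. Direct computation gives

$$\mathbb E\,z(z^0)^\top=(1-\tilde\varepsilon)\mathbf 1\mathbf 1^\top+\tilde\varepsilon(I+U),\qquad\operatorname{Cov}(z-z^0)=\tilde\varepsilon(B-U-U^\top).$$

Also $z-z^0=(m-\sqrt{1-\tilde\varepsilon}\,\mathbf 1)\xi+\sqrt{\tilde\varepsilon}(\Omega^{1/2}-I)w$. Hence $\|B-U-U^\top\|\le C\eta^2$.

Let $e=g-g^0$. By the definition of $f$, for $\alpha\ne\beta$,

$$\varepsilon^{-1}\mathbb Ee_\alpha e_\beta=f(B_{\alpha\beta})-f(U_{\alpha\beta})-f(U_{\beta\alpha})=\rho_\ell(B-U-U^\top)_{\alpha\beta}+O(B_{\alpha\beta}^2+U_{\alpha\beta}^2+U_{\beta\alpha}^2).$$

Since $\sigma$ is Lipschitz, $\mathbb Ee_\alpha^2\le C\varepsilon\eta^2$, and $\|e\|$ has sub-Gaussian norm $O(\eta\sqrt{n\varepsilon})$. The Schur test gives $\|\mathbb Eee^\top\|\le C\varepsilon\eta^2$.

Let $\Gamma_\ell^0$ be the analogue of $\Gamma_\ell$ for the reference rows. Apply Lemma 6(a) to the two terms of $gg^\top-g^0(g^0)^\top=eg^\top+g^0e^\top$, after projection by $P$. This gives

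$$\|P(\Gamma_\ell-\Gamma_\ell^0)P\|\prec\varepsilon_\ell\,\eta\sqrt\gamma.$$

In early layers the same bound holds without the factor $\eta$, by (D.7) and Lemma 6(a). By Lemma 6(b),

$$\Big\|\sum_{\ell\le L}\frac{P(\Gamma_\ell-\Gamma_\ell^0)P}{\varepsilon_\ell s_\ell}\Big\|\prec\gamma^{1/8}+\eta.$$

Finally, $\sum_\ell P\Gamma_\ell^0P/(\varepsilon_\ell s_\ell)=PS_LP$. Combine this with (D.6) and Lemma 8. ∎

### D.3 The chaotic phase and the edge of chaos

**Proof of Theorem 1 for $\chi\ge1$.** Here $s_\ell\le C/\ell$. So $t_L\ge c\gamma L^3$ and $t_\ell\le C\gamma\ell/s_\ell^2\le C\gamma/s_\ell^3$, which give (D.4).

Split the rows of each layer into batches of sizes between $n$ and $2n$. For a batch of size $m$ in layer $\ell$, put

$$Y=\frac1{Ns_\ell}\sum_{i\in\text{batch}}(\tilde g_{\ell,i}\tilde g_{\ell,i}^\top-I),\qquad\delta=\frac{\omega_\ell\,mn}{(Ns_\ell)^2}.$$

These $\delta$ sum to $t_L$, and each is at most $2\gamma t_L$.

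The rows are isotropic and sub-Gaussian. By [Ver10, Theorem 5.39], $\|Y\|\le C(n+x)/(Ns_\ell)$ with probability at least $1-2e^{-x}$. This gives Assumption 4(a). Conditioning on $\xi$ and using independence of the coordinates,

$$\mathbb E(\tilde g^\top F\tilde g)(\tilde g^\top F'\tilde g)=\omega_\ell\operatorname{Tr}F\operatorname{Tr}F'+O(\|F\|_F\|F'\|_F).$$

This gives Assumption 4(b,c). All three conditions persist after compression to $\mathbf 1^\perp$.

Let $\hat A$ be the compression of $I+B_L/s_L$ to $\mathbf 1^\perp$. By Proposition 13, Theorem 9 applies to $\hat A$ with $\iota=0$ and $A_0=K_0^\circ$. Since $\operatorname{Tr}K_0^\circ=n+O(1)$, the mean eigenvalue of $\hat A$ is $1+h$ with $h\to0$. From $K_L^\circ=\varepsilon_L(I+s_L(\hat A-I))$ we get

$$H_L=I+\frac{\hat A-(1+h)I}{1+s_Lh}=\hat A+o(1).$$

So Theorem 9 applies to $H_L$. As $s_\infty=0$, we have $Z=z_t$ and $\varphi(\lambda_i)=1-tJ_i$. ∎

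### D.4 The ordered phase

**Proof of Theorem 1 for $\chi<1$.** Let $\ell_0=\lceil\log^2n\rceil$. Up to depth $\ell_0$ we have $t_\ell\prec\gamma$, so (D.4) holds. Lemma 6 gives $\|S_\ell\|\prec\sqrt\gamma$. By Proposition 13, for any sequence $\ell\le\ell_0$,

$$K_\ell^\circ/\varepsilon_\ell=I+s_\ell(K_0^\circ-I)+o(1)\tag{D.8}$$

in operator norm, in probability. If $L\le\ell_0$, then $t=0$ and (D.8) proves the theorem. Passing to subsequences, assume $L>\ell_0$. Note that $L\le C/\gamma\le N$.

*Linearization.* Put $u_0=\sqrt{\varepsilon_{\ell_0}}\le\chi^{\ell_0/2}$, which is smaller than every power of $1/n$. We linearize around the first sample. With $h=h_1^\ell$, define

$$U_\ell=X_\ell-x_1^\ell\mathbf 1^\top,\qquad Q_\ell=I-x_1^\ell(x_1^\ell)^\top,\qquad\Lambda_\ell=\frac{\sqrt{1-b}\;Q_\ell\operatorname{diag}(\sigma'(h))}{\|\sigma(h)\|}.$$

Given the past, $h\sim\mathcal N(0,I_N)$, and $h$ is independent of $W_\ell Q_{\ell-1}$. By Bernstein's inequality, w.o.p. $\|\sigma(h)\|^2\ge N/2$ and

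$$\|\Lambda_\ell\|_F^2=\chi+o(1),\qquad\|\Lambda_\ell\|^2\le\frac CN,\qquad\frac{\operatorname{Tr}[(\Lambda_\ell^\top\Lambda_\ell)^2]}{\|\Lambda_\ell\|_F^4}=\frac{\omega_\infty+o(1)}N.$$

Let $\hat\Lambda_\ell=\Lambda_\ell/\|\Lambda_\ell\|_F$ on this event, and $\hat\Lambda_\ell=Q_\ell/\sqrt{N-1}$ otherwise. Put

$$T_\ell=\hat\Lambda_\ell W_\ell Q_{\ell-1},\qquad T_{\ell:k}=T_\ell\cdots T_{k+1}.$$

If $V$ is determined by the past, the conditional mean of $\|T_\ell V\|_F^2$ is at most $\|V\|_F^2$. So $\mathbb E\|T_{\ell:k}\|_F^2\le N$. By Markov's inequality and a union bound, with probability at least $1-1/N$ we have $\|T_{\ell:k}\|\le N^2$ for all $\ell_0\le k\le\ell\le L$.

Also w.o.p., in every such layer, $\|W_\ell\|\le3\sqrt N$ and no entry of $h$ is within $\sqrt{u_0}$ of the exceptional set of $\sigma$. We work on the intersection of these events.

Let $\hat U_\ell=U_\ell/\pi_\ell$, where $\pi_\ell=u_0\prod_{k=\ell_0+1}^\ell\|\Lambda_k\|_F\le u_0$. Since $\max|B_{\ell_0}|\le1/2$ w.o.p., we have $\|\hat U_{\ell_0}\|_F\le2\sqrt n$.

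Suppose $\|\hat U_{\ell-1}\|_F\le N^3$. Then the preactivations of the samples differ by at most $n^Cu_0\ll\sqrt{u_0}$, so Taylor's theorem applies to the layer map (2.1). Its derivative at $x_1^{\ell-1}$ is $\Lambda_\ell W_\ell$, and its second derivative is at most $n^C$. Moreover $\|(I-Q_{\ell-1})U_{\ell-1}\|_F\le\|U_{\ell-1}\|_F^2$, because all features have unit length. Therefore

$$\|\hat U_\ell-T_\ell\hat U_{\ell-1}\|_F\le n^Cu_0.$$

Propagate these errors with $\|T_{\ell:k}\|\le N^2$. By induction, $\|\hat U_\ell\|_F\le N^3$ for all $\ell\le L$, and

$$\|\hat U_LP-V_L\|_F\le n^{C'}u_0,\qquad\text{where }V_\ell=T_{\ell:\ell_0}Q_{\ell_0}\hat U_{\ell_0}P.$$

Let $A_\ell=V_\ell^\top V_\ell$, viewed on $\mathbf 1^\perp$. Since $X_LP=U_LP$, we get $K_L^\circ/\pi_L^2=A_L+o(1)$. By (D.8), $A_{\ell_0}=I+s_\infty(K_0^\circ-I)+o(1)$.

*The flow.* The columns of $V_{\ell-1}$ are orthogonal to $x_1^{\ell-1}$. So $W_\ell V_{\ell-1}=GA_{\ell-1}^{1/2}$, where $G$ is an $N\times(n-1)$ standard Gaussian matrix independent of $h$ and of the past. Thus $A_\ell$ follows (3.1) with $\iota=1$ and

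$$Y_\ell=G^\top SG-I,\qquad S=\hat\Lambda_\ell^\top\hat\Lambda_\ell.$$

Here $\operatorname{Tr}S=1$ and $\|S\|\le C/N$. Given $S$, Wick's formula yields

$$\mathbb E\operatorname{Tr}(FY_\ell F'Y_\ell)=\operatorname{Tr}(S^2)\,(\operatorname{Tr}F\operatorname{Tr}F'+\operatorname{Tr}FF'),\qquad\mathbb E(\operatorname{Tr}FY_\ell)^2=2\operatorname{Tr}(S^2)\|F\|_F^2.$$

A net argument and Bernstein's inequality give $\|Y_\ell\|\le C\big(\sqrt{(n+x)/N}+(n+x)/N\big)$ with probability at least $1-2e^{-x}$. So Assumption 4(a–c) holds with $\delta_\ell=n\,\mathbb E\operatorname{Tr}(S^2)=\gamma(\omega_\infty+o(1))$. The sum of these $\delta_\ell$ tends to $ts_\infty^2$.

Apply Theorem 9 conditionally on the first $\ell_0$ layers, along subsequences on which (D.8) holds almost surely. The initial bulk law is that of $\tilde x$ under $\mu_0$. The initial spikes are $\tilde\lambda_i$, with eigenvectors $v_i+o(1)$ by the Davis–Kahan theorem.

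The mean eigenvalue of $A_L$ tends to $1$, so $H_L=I+(A_L-I)/s_\infty+o(1)$. Since $\tilde\lambda-\tilde x=s_\infty(\lambda-x)$, the formulas (3.2) at time $ts_\infty^2$ give $\varphi(\tilde\lambda_i)=1-tJ_i$ and $1+(Z(\tilde\lambda_i)-1)/s_\infty=z_t(\lambda_i)$. ∎

### D.5 Corollaries

**Proof of Corollary 2.** By (2.3), as $L\to\infty$, the ratio $t_L/(\gamma\omega_\infty s^{-2})$ is asymptotic to $\rho^{-2L}/(1-\rho^2)$, $L^3/3$ and $L$ in the three cases. Hence, up to $o(1)$, $t_LJ_i$ equals $\rho^{2(L^*-L)}$, $(L/L^*)^3$ and $L/L^*$ respectively. This remains true for bounded $L$, when all these quantities tend to $0$. Apply Theorem 1(b,c) along subsequences on which $t_L$ converges. ∎

**Proof of Corollary 3.** The column norms are $1+O_\prec(n^{-1/2})$, so normalization changes the Gram matrix by $o(1)$ in norm. Restricted to $\mathbf 1^\perp$, the unnormalized data form a signal-plus-noise matrix of size $d\times(n-1)$. Assumption 2(b) and the limit of $|v_i^\top y_i|^2$ follow from [BN12, Section 3.1], as in [WWF24].

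Off the diagonal, $K_0=G^\top G+O_\prec(1/n)$, with entries $O_\prec(n^{-1/2})$. So the entrywise squares of $K_0$ and $G^\top G$ differ by $o(1)$ in norm. By [EK10, Theorem 2.1], $\|(G^\top G)^{\odot2}-I-\mathbf 1\mathbf 1^\top/d\|\to0$ in probability. This gives Assumption 2(a). Now condition on the input, along almost surely convergent subsequences, and use Theorem 1(b) with $u=y_i$.

For the value of $J_i$, the Marchenko–Pastur equation gives $\int(\lambda-x)^{-1}d\mu_0(x)=1/(\gamma_0+\theta^2)$ at $\lambda=(1+\theta^2)(\gamma_0+\theta^2)/\theta^2$. Differentiate in $\theta^2$. ∎

## E Proof for the loss of the labels

We use two published results.

- **Yurinskii's coupling** [Pol02, Chapter 10]. Let $S$ be a sum of independent centered vectors in $\mathbb R^m$ whose third absolute moments sum to $\mathsf m_3$. For each $\delta>0$, one can couple $S$ with a centered Gaussian vector $G$ of the same covariance so that $\mathbb P(\|S-G\|>3\delta)\le Cx(1+|\log x|/m)$, where $x=\mathsf m_3m/\delta^3$.

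- **The spiked Wigner threshold** [DAM17]. Let $\mathsf Y_{\alpha\beta}=\sqrt{\lambda/n}\,y_\alpha y_\beta+\mathsf G_{\alpha\beta}$ for $\alpha<\beta$, with i.i.d. standard Gaussian noise. If $\lambda\le1$, then $n^{-2}\,\mathbb E\|\mathbb E[yy^\top\mid\mathsf Y]\|_F^2\to0$. Consequently $n^{-1}\mathbb E|\hat y^\top y|^2\to0$ for every unit vector $\hat y$ computed from $\mathsf Y$ and independent randomness.

**Proof of Theorem 4.** Since $\|Py\|^2/n\to1$ almost surely, Assumption 2 holds given $y$, with $v_1=Py/\|Py\|$. So (a) follows from Corollary 2(b).

For (b), later layers are obtained from earlier ones using independent randomness. It therefore suffices to treat randomized estimators based on $X_{L+1}$, where now $L=\lfloor(1+\eta/2)L^*\rfloor$. Then $t_L\to t>\theta^2$.

Write $X\lesssim Y$ if $|X|\le n^CY$ w.o.p. with an absolute $C$. We have $s_k\asymp1/k$, $\ t_k\le C\gamma k^3$, $\ L\lesssim N^{1/3}$ and $s_L\lesssim N^{-1/3}$.

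*Independent noise.* By (D.5), the entry bound in Proposition 13, and summation by parts,

$$\max|R_L|\lesssim\sum_{k\le L}(s_{k-1}-s_k)\sqrt{k^3/N}+L^2/N\lesssim N^{-1/3}.$$

The off-diagonal entries of $K_0$ are $\pm\theta/n$. Separating odd and even terms in the series of Lemma 8 gives

$$\bar B_k=a_k(yy^\top-I)+a_k'(\mathbf 1\mathbf 1^\top-I),$$

with deterministic $a_k=(1+o(1))s_k\theta/n$ and $0\le a_k'\le Cs_k/n^2$. Also $\|\Delta_k\|\lesssim\sqrt{k/N}$. For large $C_2$, it follows that $I+B_k\succeq I/2$ w.o.p. and $\|B_k\|\lesssim s_k$.

On this event we may generate each row of layer $k$ as

$$z=\sqrt{1-\tilde\varepsilon_k}\,\xi\mathbf 1+\sqrt{\tilde\varepsilon_k}\,(I+B_{k-1})^{1/2}w,\tag{E.1}$$

with the same $(\xi,w)$ as in (D.3). Let $M_k^0$ be (D.2) for the reference rows, with $1-\Sigma_{\alpha\beta}$ replaced by $\varepsilon_k$ for $\alpha\ne\beta$.

Each $z_\alpha-z_\alpha^0$ has standard deviation $\lesssim\sqrt{\varepsilon_k}\,s_k$. So the summands of $M_k-M_k^0$ are centered, with sub-exponential norm $\lesssim s_k$. Bernstein's inequality and Lemma 6(b) give, entrywise,

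$$D_L-S\lesssim N^{-1/3},\qquad\text{where }S=\sum_{k\le L}M_k^0/s_k.$$

The matrix $S$ is independent of $y$.

*Gaussian noise.* The entries of $S$ above the diagonal form a sum of $NL$ independent vectors, with $\mathsf m_3\lesssim NL(L/N)^3\lesssim N^{-2/3}$. Apply Yurinskii's coupling with $\delta=N^{-1/5}$, so that $x\lesssim N^{-1/15}$. We obtain a symmetric Gaussian matrix $G$, independent of $y$, such that $B'=\bar B_L+s_LG$ satisfies

$$\|B_L-B'\|_F\le n^CN^{-8/15}$$

with probability tending to one.

Replace $B_L$ by $B'$ in (E.1) for layer $L+1$, using $0$ instead if $I+B'$ is not positive. On the event above, both covariances are close to $I$. By the formula for Gaussian relative entropy and Pinsker's inequality, the conditional law of the $N$ rows changes in total variation by at most

$$C\sqrt N\,\|B_L-B'\|_F\le n^CN^{-1/30}\to0.$$

So we may assume that $X_{L+1}$ is generated from $B'$ and independent randomness.

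*The channel.* The summand of $(M_k^0)_{\alpha\beta}$ equals

$$\tilde g_\alpha\tilde g_\beta+e_\alpha+e_\beta,\qquad e_\alpha=\tfrac12\big((g_\alpha^0)^2-\tilde g_\alpha^2\big).$$

By conditional independence given $\xi$, the products $\tilde g_\alpha\tilde g_\beta$ for $\alpha<\beta$ have variance $\omega_k$. They are uncorrelated with each other and with every $e_{\alpha'}$. Hence $G$ has the law of $\sqrt{t_L/n}\,\mathsf G+G'$, where $\mathsf G$ has i.i.d. standard Gaussian entries above the diagonal and $G'$ is an independent Gaussian matrix.

It follows that $B'$ can be generated from $\mathsf Y$ and independent randomness, with

$$\lambda=\frac{n^2a_L^2}{s_L^2\,t_L}\to\frac{\theta^2}t<1.$$

This channel is in turn obtained by adding noise to the channel with $\lambda=1$. The spiked Wigner threshold gives (b). ∎
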